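# Description of Stability for Nonlinear Systems Based on Curvature Radii and the Radon–Hurwitz Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the curvatures $\kappa_1,\dots,\kappa_{n-1}$ of trajectories can provide Lyapunov functions. We consider $\dot r=f(r)$ in $\mathbb R^n$, $n\ge3$, where $f$ is continuous and is smooth away from an isolated equilibrium at the origin. We allow $C^1$ changes of coordinates that are smooth off the origin and tangent to the identity there. With $\rho(n)$ the Radon–Hurwitz number, we prove that (i) if $1\le k<\rho(n)$, the zero solution is asymptotically stable if and only if $1/\kappa_1,\dots,1/\kappa_k$ are all strict Lyapunov functions in some such coordinates; (ii) if $\rho(n)\le k\le n-1$, then $1/\kappa_k$ is never a strict Lyapunov function; (iii) if $k<\rho(n)$ and $k\le n-2$, every Lyapunov function, after a monotone relabelling of its values, equals $1/\kappa_k$ near the origin in suitable coordinates; (iv) for every $n\ge3$, a stable zero solution is asymptotically stable if and only if, in suitable coordinates, all $n-1$ curvatures tend to infinity along every nearby nonzero trajectory.

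## 1. Introduction

Lyapunov's direct method gives a complete description of asymptotic stability: a strict Lyapunov function is sufficient, and by the converse theorem [12] it is also necessary. The method does not attach a geometric meaning to this function. One may ask whether it can be read off from the shape of the trajectories.

Wang, Sun, Song, Cao and Zhang [15] obtained sufficient conditions for the stability of two- and three-dimensional linear systems from the limits of curvature and torsion. Linear systems of higher dimension are studied in [16, 17]. Dimensions two and three behave differently in [15]. For a stable planar focus in Jordan form, the radius of curvature is a constant multiple of $\|r\|$, so it is a Lyapunov function. In dimension three a real eigenvector always gives points at which the curvature degenerates, and the criteria are stated for sets of initial values of positive measure.

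The aim of this paper is to decide, for arbitrary nonlinear systems, which curvatures can play the role that curvature plays for the planar focus. The answer depends only on the power of $2$ dividing the dimension. For $n=2^{4a+b}c$ with $c$ odd and $0\le b\le3$, the *Radon–Hurwitz number* is
$$\rho(n)=8a+2^b .$$

By a *system* we mean $\dot r=f(r)$, where $f$ is continuous near $0\in\mathbb R^n$, is smooth ($C^\infty$) off the origin, and vanishes exactly at the origin. No hyperbolicity or genericity is assumed. A *Lyapunov function* is a continuous function $V$ near $0$ with $V(0)=0$ which, off the origin, is smooth and positive and satisfies $\dot V\le0$. It is *strict* if $\dot V<0$ there. We write $\kappa_i(x)$ for the $i$th curvature at $x$ of the trajectory through $x$, and give the radius $1/\kappa_i$ the value $0$ at the origin.

A *near-identity transformation* is a $C^1$ diffeomorphism $\Phi$ of $\mathbb R^n$, smooth off the origin, with $\Phi(0)=0$ and $D\Phi(0)=I$. The substitution $v=\Phi(r)$ produces another system, which we call *equivalent* to the first. It has the same stability properties, and the same linearization if there is one.

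We prove the following two theorems.

**Theorem 1.1.** *Let $n\ge3$ and $1\le k\le n-1$. The following statements about systems in $\mathbb R^n$ are equivalent.*

(1) *$k<\rho(n)$.*

(2) *For some system with an asymptotically stable zero solution, $\kappa_1,\dots,\kappa_k$ are defined and nonzero on a punctured neighbourhood of the origin.*

(3) *Every system with an asymptotically stable zero solution is equivalent to one for which $1/\kappa_1,\dots,1/\kappa_k$ are all strict Lyapunov functions.*

*If $k\le n-2$, they are also equivalent to each of the following.*

(4) *For every system and each of its Lyapunov functions $V$, strict or not, there is a near-identity transformation $\Phi$ such that the transformed system satisfies*
$$1/\kappa_k(\Phi(x))=\psi(V(x))$$
*near the origin. Here $\psi$ is continuous, $\psi(0)=0$, and $\psi$ is smooth with $\psi'>0$ at positive arguments.*

(5) *There is a homogeneous polynomial system for which $1/\kappa_1,\dots,1/\kappa_k$ are all strict Lyapunov functions, with no change of coordinates.*

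Thus, for $n\ge3$, the radius of curvature describes asymptotic stability exactly when $n$ is even. The radius of torsion does so exactly when $4$ divides $n$, and all $n-1$ radii do so exactly when $n=4$ or $8$. In each case the description works either for every asymptotically stable system or for none.

If one asks only for limits along individual trajectories, as in [15], the restriction on the dimension disappears.

**Theorem 1.2.** *Let $n\ge3$, and suppose that the zero solution of a system in $\mathbb R^n$ is stable. It is asymptotically stable if and only if the system is equivalent to one in which $\kappa_1,\dots,\kappa_{n-1}$ are eventually defined and tend to $+\infty$ along every nonzero trajectory starting near the origin.*

The limit is taken as $t\to+\infty$, or at the arrival time if the trajectory reaches the origin in finite time.

The implication (2)$\Rightarrow$(1) combines the classical computation of the index of an asymptotically stable equilibrium [11] with Adams's theorem [1]. Most of our work lies in the converse direction, which uses convex integration [9]. For curves, this method has produced constant or prescribed curvature and constant torsion in the work of Ghomi [3], Wasem [18], and Ghomi and Raffaelli [4, 5, 6]; the paper [4] also treats homotopies of curves. Here curvatures of higher order must be controlled on all trajectories at once, by one diffeomorphism, and in (4) the trajectories may be recurrent. Changes of coordinates with limited regularity at the equilibrium were used by Grüne, Sontag and Wirth [10] to turn asymptotic into exponential stability.

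Section 2 collects notation and known facts. Section 3 describes how curvatures can change between equivalent systems. Section 4 proves the obstruction, and Section 5 completes the proofs of both theorems. Examples and conclusions occupy Sections 6 and 7. The convex integration is carried out in the appendices.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $|u|_1(x)=\|u(x)\|+\|Du(x)\|$. We write $X=\sum f_i\,\partial/\partial x_i$ for differentiation along $f$.

**Proposition 2.1** (Lyapunov, Kurzweil [12]). *The zero solution of a system is stable if there is a Lyapunov function. It is asymptotically stable if and only if there is a strict one.*

**Definition 2.2** ([7]). Let $f$ be smooth and nowhere zero on an open set $U\subseteq\mathbb R^n$, and let $\Phi:U\to\mathbb R^n$ be smooth. Put $\Delta_0=1$ and $\Delta_i(\Phi)=\|X\Phi\wedge\dots\wedge X^i\Phi\|$. Where $\Delta_i>0$, set
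$$\kappa_i(\Phi)=\frac{\Delta_{i-1}\Delta_{i+1}}{\Delta_1\Delta_i^2}.\tag{2.1}$$

By [7], $\kappa_i(\Phi)(x)$ is the $i$th curvature at $\Phi(x)$ of the image of the trajectory through $x$. In particular, $\kappa_i(\mathrm{id})=\kappa_i$, and in $\mathbb R^3$ we have $\kappa_1=\kappa$ and $\kappa_2=|\tau|$. The first $k$ curvatures are defined and nonzero exactly where $\Delta_{k+1}>0$. Multiplying $f$ by a positive function does not change them.

An *$N$-frame* is an $N$-tuple of smooth maps into $\mathbb R^n$ that are linearly independent at every point. A tuple *extends to an $N$-frame* if it is the initial part of one.

**Proposition 2.3** (Radon, Hurwitz, Adams; see [1]). *The sphere $S^{n-1}$ carries at most $\rho(n)-1$ pointwise independent tangent vector fields. There are orthogonal matrices $M_1,\dots,M_{\rho(n)-1}$ such that $x,M_1x,\dots,M_{\rho(n)-1}x$ are mutually orthogonal for every $x$.*

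Consequently, if $k<\rho(n)$, every nowhere zero $f$ extends to the $(k+1)$-frame $(f,M_1f,\dots,M_kf)$.

**Lemma 2.4.** *The property of extending to an $N$-frame is preserved by smooth homotopies through pointwise independent tuples.*

*Proof.* Let $\Pi_s(x)$ be the orthogonal projection onto the span of the tuple at stage $s\in[0,1]$. The solution of $\partial_sQ=[\partial_s\Pi,\Pi]Q$, $Q_0=I$, is orthogonal and satisfies $Q_s\Pi_0Q_s^{-1}=\Pi_s$. Apply $Q_1$ to the completing fields. ∎

**Lemma 2.5.** *Let $U$ be open and let $u:U\to\mathbb R^n$ be smooth with*
$$|u|_1(x)\le\min\{\tfrac12,\operatorname{dist}(x,\mathbb R^n\setminus U)^2\}.\tag{2.2}$$
*Extend $u$ by zero. Then $\mathrm{id}+u$ is a $C^1$ diffeomorphism of $\mathbb R^n$ mapping $U$ onto $U$. If $0\notin U$ and $\operatorname{supp}u\subseteq U\cup\{0\}$, it is a near-identity transformation.*

*Proof.* The extension is $C^1$, has derivative zero off $U$, and has Lipschitz constant at most $1/2$. Hence $\mathrm{id}+u$ is a diffeomorphism fixing $\mathbb R^n\setminus U$ pointwise. The condition on the support makes it smooth off the origin. ∎

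## 3. Curvatures of Two Equivalent Nonlinear Systems

A linear change of coordinates multiplies each curvature by a factor bounded above and below by positive constants [15, 16]. Nonlinear changes are far more flexible, even when they are $C^1$-close to the identity.

Call a set $\mathcal O$ of smooth functions on $U$ *admissible* if it has the following two properties.

* For each $c\in\mathcal O$ there is a positive continuous function $\delta$ such that every smooth $\tilde c$ with $|\tilde c-c|_1<\delta$ lies in $\mathcal O$.
* Every continuous function on $U$ is everywhere smaller than some member of $\mathcal O$.

**Theorem 3.1.** *Let $1\le k\le n-2$ and $k+1\le N\le n$. Let $f$ be a smooth field on an open set $U\subseteq\mathbb R^n$ that extends to an $N$-frame. Fix an admissible set $\mathcal O$ and a positive continuous function $\delta$. Then there is a smooth positive function $b$ such that, for every smooth $c>b$, some smooth $\Phi:U\to\mathbb R^n$ satisfies*
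$$|\Phi-\mathrm{id}|_1<\delta,\qquad \kappa_i(\Phi)\in\mathcal O\quad(i<k),\qquad \kappa_k(\Phi)=c,$$
*and $(X\Phi,\dots,X^{k+1}\Phi)$ extends to an $N$-frame.*

The proof is in Appendix A. By Lemma 2.5, $\Phi$ is a diffeomorphism of $U$ when $\delta$ is small.

*Remark 3.1.* No assumption is made on the dynamics. The hypothesis that $f$ extends to a $(k+1)$-frame is necessary: if $\Phi$ is a diffeomorphism with $\Delta_{k+1}(\Phi)>0$, then applying $(D\Phi)^{-1}$ to $(X\Phi,\dots,X^{k+1}\Phi)$ gives such a frame.

## 4. A Necessary Condition for Asymptotic Stability

Suppose that the zero solution is asymptotically stable, and let $V$ be a strict Lyapunov function. Choose a small closed ball $D$ about the origin and a number $0<v_0<\min_{\partial D}V$. Put
$$U=\{x\in D:0<V(x)<v_0\},\qquad h=\log(v_0/V).\tag{4.1}$$
The map $h:U\to(0,\infty)$ is proper, $Xh>0$, and $h(x)\to\infty$ exactly when $x\to0$. Multiplying $f$ on $U$ by a positive function, we may assume that
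$$Xh=1 .$$
The flow $\varphi_s$ then identifies $U$ with $\Sigma\times(0,\infty)$, where $\Sigma=\{h=1\}$ is a compact manifold and the trajectories are the lines $\{\sigma\}\times(0,\infty)$. The open set $U\cup\{0\}$ is connected, since all its trajectories tend to $0$. Therefore $U$ and $\Sigma$ are connected.

**Theorem 4.1.** *Suppose that the zero solution is asymptotically stable and $\rho(n)\le k\le n-1$. Then every sufficiently small sphere centred at the origin contains a point at which one of $\kappa_1,\dots,\kappa_k$ vanishes.*

*Proof.* Suppose that a sphere $S\subset U$ centred at $0$ contains no such point. Then $(f,Xf,\dots,X^kf)$ is a $(k+1)$-frame on $S$. The maps
$$x\longmapsto\frac{\varphi_s(x)-x}{s}\qquad(s>0)$$
extend smoothly to $f$ at $s=0$. They never vanish, because $h(\varphi_s(x))=h(x)+s$.

For large $s$ we have $\|\varphi_s(x)\|<\|x\|$ on $S$, so $\varphi_s(x)-x$ is linearly homotopic to $-x$ through nonzero vectors. By Lemma 2.4, the field $-x$ extends to a $(k+1)$-frame on $S$. Projecting the other $k$ fields onto the tangent spaces of $S$ gives $k$ independent tangent fields. This contradicts Proposition 2.3. ∎

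## 5. Curvature Radii as Lyapunov Functions

We keep the assumptions and notation of Section 4. Both converse statements on asymptotic stability come from the following proposition.

**Proposition 5.1.** *Let $n\ge3$ and $1\le k\le n-1$. Suppose that $f$ extends to a $(k+1)$-frame on an open set $U'\subseteq U$, and let $K\subseteq U'\cap\{h\ge2\}$ be closed in $U$. Then there is a near-identity transformation $\Phi$ such that*
$$\kappa_i(\Phi)>h\quad\text{and}\quad X\kappa_i(\Phi)>0\quad\text{on }K\qquad(1\le i\le k).\tag{5.1}$$

Choose a smooth function $\beta$ on $U$ that equals $1$ near $K$ and whose support $K'$, closed in $U$, lies in $U'\cap\{h>1\}$. The function $h$ is proper on $K'$. It is enough to find maps $\Phi:U'\to\mathbb R^n$ that satisfy (5.1) and for which $|\Phi-\mathrm{id}|_1$ is smaller on $K'$ than any given positive continuous function. Indeed, Lemma 2.5 then applies to $u=\beta(\Phi-\mathrm{id})$.

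Let $\mathcal O$ consist of the smooth functions $c$ on $U'$ with $c>h$ and $Xc>0$ on $K$. This set has the first property of an admissible set because $K$ is closed.

To check the second, let $b$ be continuous on $U'$. Since $h$ is proper on $K$, there is a smooth $\chi$ with $\chi'>0$ and $\chi(h)>\max\{b,h\}$ near $K$. Patching $\chi(h)$, away from $K$, with any smooth function larger than $b$ gives a member of $\mathcal O$ larger than $b$. Thus $\mathcal O$ is admissible.

### 5.1. Case 1: $k\le n-2$

Apply Theorem 3.1 on $U'$ with $N=k+1$ and with $c\in\mathcal O$. This proves Proposition 5.1 in this case.

### 5.2. Case 2: $k=n-1$

Theorem 3.1 does not reach the last curvature. We produce the last two curvatures together by winding each trajectory into a thin helix. Such windings are a standard way to make curves nondegenerate (cf. [13]). To obtain monotonicity we let the frequency grow very quickly, using the next lemma.

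**Lemma 5.2.** *Let $\delta$ and $C$ be positive continuous functions on $[1,\infty)$. There is a smooth positive function $\varepsilon$ on $[0,\infty)$ such that, on $[1,\infty)$,*
$$|\varepsilon^{(i)}|<\delta\quad(0\le i\le n+1),\qquad -\varepsilon'/\varepsilon>C.$$

*Proof.* Let $\zeta$ be smooth and nonincreasing, positive on $(-\infty,0)$ and zero on $[0,\infty)$. Take $C_\nu>\max_{[1,\nu]}C$ and set
$$\varepsilon(s)=\sum_{\nu\ge2}c_\nu\,\zeta(s-\nu)\,e^{-C_\nu s}.$$
Choose $c_\nu>0$ so that the $\nu$th term has $C^{\nu+n}$ norm on $[0,\nu]$ less than $2^{-\nu}\min_{[1,\nu]}\delta$. This gives smoothness and the bounds on the derivatives. Each term has logarithmic derivative at most $-C_\nu$ wherever it is nonzero, which gives the last inequality. ∎

Put $j=n-3$. There is a map $\Phi$ on $U'$, as close to the identity as we wish, such that $\kappa_i(\Phi)\in\mathcal O$ for $i\le j$ and $(X\Phi,\dots,X^{j+1}\Phi)$ extends to an $n$-frame. For $j=0$ take the identity. For $j\ge1$ use Theorem 3.1 at order $j$, with $N=n$ and $c\in\mathcal O$.

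Let $e_1,e_2$ be smooth orthonormal fields orthogonal to $X\Phi,\dots,X^{j+1}\Phi$, and put $u(x,\theta)=e_1\cos\theta+e_2\sin\theta$. For positive functions $a$ and $\varepsilon$ of one variable, define
$$\Psi=\Phi+\varepsilon(h)^{j+1}a(h)\,u(x,\theta(h)),\qquad \theta'=1/\varepsilon .$$

We first compute the derivatives of $\Psi$. Regard $\theta$, $\boldsymbol\varepsilon=(\varepsilon,\varepsilon',\dots,\varepsilon^{(n)})$ and $\mathbf a=(a,a',\dots,a^{(n)})$ as independent variables. For $i\le n$ we have $X^i\Psi=X^i\Phi+\varepsilon^{j+1-i}Y_i$, where
$$Y_0=au,\qquad Y_{i+1}=\partial_\theta Y_i+(j+1-i)\varepsilon'Y_i+\varepsilon\,\widehat XY_i .\tag{5.2}$$
Here $\widehat X$ is the total derivative along $f$ with $\theta$ held fixed. Thus $Y_i$ is polynomial in $\boldsymbol\varepsilon$ and linear in $\mathbf a$. The rescaled derivatives
$$y_i=X^i\Psi\quad(1\le i\le j+1),\qquad y_{j+2}=\varepsilon X^{j+2}\Psi,\qquad y_{j+3}=\varepsilon^2X^{j+3}\Psi$$
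are therefore smooth functions of $(x,\theta,\boldsymbol\varepsilon,\mathbf a)$, also at $\varepsilon=0$. They have three further properties.

(a) At $\mathbf a=0$, we have $y_i=X^i\Phi$ for $i\le j+1$.

(b) At $\boldsymbol\varepsilon=0$, the tuple $(y_1,\dots,y_n)$ is
$$X\Phi,\ \dots,\ X^j\Phi,\quad X^{j+1}\Phi+a\,\partial_\theta^{j+1}u,\quad a\,\partial_\theta^{j+2}u,\quad a\,\partial_\theta^{j+3}u .$$
It is linearly independent when $a\neq0$.

(c) At $\varepsilon=0$, with all other variables arbitrary, the Gram matrix of $(y_1,\dots,y_n)$ is independent of $\theta$. Indeed, by (5.2), each $Y_i$ is then a combination of $u$ and $\partial_\theta u$ with coefficients depending only on $a$ and $\varepsilon'$. Changing $\theta$ therefore applies one rotation of the plane spanned by $e_1,e_2$ to the whole tuple.

Let $L_i$ be the logarithm of expression (2.1) formed from $y_1,\dots,y_{i+1}$. For $i\le j$ it is smooth near $(\boldsymbol\varepsilon,\mathbf a)=0$, by (a). For $i=j+1,j+2$ it is smooth when $a>0$ and $\boldsymbol\varepsilon$ is small, by (b). Undoing the rescaling multiplies $\Delta_{j+2}$ by $\varepsilon^{-1}$ and $\Delta_{j+3}$ by $\varepsilon^{-3}$. Hence
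$$\log\kappa_i(\Psi)=\begin{cases}L_i,& i\le j,\\ L_i-\log\varepsilon,& i=j+1,\ j+2.\end{cases}\tag{5.3}$$
By (c), $\partial_\theta L_i=\varepsilon H_i$ with $H_i$ smooth. After substitution of the actual functions of $h$, this factor cancels $\theta'=1/\varepsilon$:
$$XL_i=H_i+\widehat XL_i .\tag{5.4}$$
The right side is smooth in $x$, $\theta$ and the derivatives of $\varepsilon$ and $a$ of orders $0,\dots,n+1$, and it is periodic in $\theta$.

We now choose $a$ and $\varepsilon$. Say that a function is *$\delta$-small* if its derivatives of orders $0,\dots,n+1$ are less than $\delta$ in absolute value on $[1,\infty)$.

For $i\le j$, property (a) shows that $L_i$ and (5.4) reduce to $\log\kappa_i(\Phi)$ and $X\log\kappa_i(\Phi)$ when all the derivative variables vanish. The differential of $\Psi-\Phi$ is linear in $(a,a')$ and contains no negative power of $\varepsilon$. Since $h$ is proper on $K'$, there is a positive continuous function $\delta_1$ with the following property. If $a$ and $\varepsilon$ are $\delta_1$-small, then $\Psi$ is as close to the identity on $K'$ as required, and it satisfies (5.1) for $i\le j$. Fix a positive $\delta_1$-small function $a$, using Lemma 5.2.

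With $a$ fixed, (b) and (5.4) give positive continuous functions $\delta_2\le\delta_1$ and $C$ such that
$$|L_i|+|XL_i|\le C(h)\quad\text{on }K\qquad(i=j+1,\ j+2)$$
for every positive $\delta_2$-small $\varepsilon$. By Lemma 5.2 we may choose such an $\varepsilon$ with $\varepsilon(s)<e^{-C(s)}/s$ and $-\varepsilon'/\varepsilon>C$. Then (5.3) gives (5.1) for the last two curvatures of $\Psi$. Proposition 5.1 is proved. ∎

### 5.3. Results

*Proof of Theorem 1.1.* Theorem 4.1 gives (2)$\Rightarrow$(1). Each of (3) and (4), applied to $\dot r=-r$ with $V=\|r\|^2$, implies (2). So does (5), by Proposition 2.1.

Assume (1). Then $f$ extends to a $(k+1)$-frame off the origin. For an asymptotically stable system, apply Proposition 5.1 with $U'=U$ and $K=\{h\ge2\}$. On $K$ we obtain
$$0<1/\kappa_i(\Phi)<1/h,\qquad X\big(1/\kappa_i(\Phi)\big)<0 .$$
Since $1/h\to0$ at the origin, this is (3).

Now assume also that $k\le n-2$, and let $V$ be any Lyapunov function of any system. Define $U$ by (4.1); the map $V:U\to(0,v_0)$ is still proper. Let $\beta$ be a smooth function equal to $1$ near the origin, with compact support in $U\cup\{0\}$. Choose $\delta$ so that $|\Phi-\mathrm{id}|_1<\delta$ implies (2.2) for $\beta(\Phi-\mathrm{id})$. Let $b$ be given by Theorem 3.1, with $\mathcal O=C^\infty(U)$.

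By properness there is a smooth positive $\chi$ with $\chi'<0$ and $\chi(0^+)=\infty$ such that $\chi(V)>b$ on $\{0<V\le v_0/2\}$. Choose a smooth $c>b$ equal to $\chi(V)$ on that set, and take the resulting map $\Phi$. Then $\mathrm{id}+\beta(\Phi-\mathrm{id})$ and $\psi=1/\chi$ satisfy (4).

The implication (1)$\Rightarrow$(5) for $k\le n-2$ is proved in Appendix B. ∎

*Proof of Theorem 1.2.* Suppose that an equivalent system has the stated property. By stability, its trajectories starting near $0$ remain in a small closed ball. On this ball $\kappa_1$ is bounded outside each neighbourhood of $0$. Hence $\kappa_1\to\infty$ forces convergence to $0$.

Conversely, assume asymptotic stability and write $U=\Sigma\times(0,\infty)$. Choose $\sigma_\infty\in\Sigma$ and a smooth path $\sigma(s)\ne\sigma_\infty$ converging to $\sigma_\infty$ as $s\to\infty$. Let $U'$ be the complement in $U$ of the graph of this path.

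By isotopy extension, $U'$ is diffeomorphic to $(\Sigma\setminus\{\text{point}\})\times(0,\infty)$. A connected noncompact $(n-1)$-manifold has the homotopy type of a complex of dimension at most $n-2$. Therefore $f:U'\to\mathbb R^n\setminus\{0\}$ is null-homotopic, and it extends to an $n$-frame by Lemma 2.4.

Apply Proposition 5.1 with $k=n-1$ and
$$K=\big\{(\sigma,s):s\ge2,\ \operatorname{dist}(\sigma,\sigma(s))\ge\tfrac12\operatorname{dist}(\sigma_\infty,\sigma(s))\big\}.$$
The trajectory $\sigma=\sigma_\infty$ lies in $K$ for all $s\ge2$. Every other trajectory lies in $K$ for large $s$, because the left side of the distance inequality has a positive limit and the right side tends to zero. Now (5.1) gives the conclusion. ∎

## 6. Examples

### Example 1 (Theorem 1.1(5))

Let $n$ be even, let $M$ be a skew-symmetric orthogonal matrix, and consider $\dot r=-r+Mr$. Then $\ddot r=-2Mr$, so $\Delta_1=\sqrt2\|r\|$ and $\Delta_2=2\|r\|^2$. Hence $1/\kappa_1=\sqrt2\|r\|$ is a strict Lyapunov function.

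No linear system has the corresponding property for $k\ge2$, since every real matrix has an invariant plane. Polynomial systems with this property for $k=2$ nevertheless exist whenever $4$ divides $n$.

### Example 2 (Theorem 1.1(3): regularity of the transformation)

The trajectories of $\dot r=-r$ are rays. If $\Phi$ is a $C^2$ diffeomorphism, the curves $s\mapsto\Phi(s\sigma)$, $\|\sigma\|=1$, have bounded first curvature near $s=0$. Thus $C^1$ cannot be replaced by $C^2$ in Theorem 1.1(3) or in Theorem 1.2.

### Example 3 (Theorem 1.1(3): the plane)

Although $\rho(2)=2$, statement (3) fails for $n=2$. The system $\dot x=-x$, $\dot y=-2y$ has the arcs $\lambda(e^{-t},\pm e^{-2t})$, $0\le t\le1$, whose tangents turn through nonzero angles of opposite signs. A near-identity transformation changes these angles by $o(1)$ as $\lambda\to0$. The signed curvature of the transformed system therefore takes both signs, and has a zero, in every punctured disc.

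The statement is restored if $\Phi$ is only required to be a homeomorphism near $0$ that is a diffeomorphism off $0$. Indeed, $\Sigma$ is a circle. Identifying it with the unit circle of $\mathbb C$, the map $(\sigma,h)\mapsto e^{(-1+\sqrt{-1})h}\sigma$ carries the trajectories to those of Example 1.

### Example 4 (Theorem 4.1)

In $\mathbb R^3$, a system whose curvature is nonzero on a punctured neighbourhood of the origin cannot be asymptotically stable. Such systems exist. For $r=(x,y,z)^{\mathrm T}$, the nonzero trajectories of
$$\dot r=\|r\|^2(\cos z,\ \sin z,\ 1)^{\mathrm T}$$
are arcs of helices with $\kappa=\tau=1/2$.

In fact, a three-dimensional system is equivalent to one with nonzero curvature near the origin exactly when its equilibrium has index zero. A $2$-frame on a small sphere gives a homotopy from $f$ to $-f$, which forces the index to vanish, so necessity follows from Remark 3.1. If the index is zero, then $f$ is null-homotopic on a punctured ball, and Lemma 2.4, Theorem 3.1 and Lemma 2.5 apply.

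### Example 5 (Theorem 3.1)

Let $n\ge4$ be even, and let $K$ be a compact invariant set of a smooth field, containing no equilibrium. It may be a stable cycle, an unstable cycle or a chaotic attractor. Take $c$ equal to a large constant near $K$. After a smooth, arbitrarily $C^1$-small change of coordinates, all trajectories have the same constant first curvature near the image of $K$.

## 7. Conclusion

For $n\ge3$, the $k$th radius of curvature gives a complete Lyapunov description of asymptotic stability, up to near-identity transformations, exactly when $k<\rho(n)$. The weaker description by limits along individual trajectories holds in all these dimensions.

As with other converse Lyapunov theorems, the construction starts from a stable system and is not an algorithm for testing stability. We have not estimated the degrees of the polynomial systems. We have also not decided whether (4) and (5) hold in the two remaining cases with $k<\rho(n)$, namely $(n,k)=(4,3)$ and $(8,7)$.

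## Appendix A. Proof of Theorem 3.1

Fix $k$ and $N$. Let $\Phi$ satisfy $\Delta_k(\Phi)>0$, and let $P$ be the orthogonal projection onto the orthogonal complement of $X\Phi,\dots,X^k\Phi$. For a smooth $p:U\to\mathbb R^n$ put
$$m=\frac{\Delta_{k-1}}{\Delta_1\Delta_k},\qquad Z_p(\Phi)=P\big(mX^{k+1}\Phi+p\big).$$
Then $\kappa_k(\Phi)=\|Z_0(\Phi)\|$. We call $(\Phi,p)$ *framed* if $(X\Phi,\dots,X^k\Phi,Z_p(\Phi))$ extends to an $N$-frame.

A *flow box* is a compact set $B\subset U$ with coordinates $(t,\sigma)$, defined on a neighbourhood of $B$, in which $X=\partial_t$ and $B=[0,\ell]\times D$ for a closed ball $D$. Its *plaques* are the segments $[0,\ell]\times\{\sigma\}$.

In the next three lemmas, $(\Phi,p)$ is framed, $B$ is a flow box, and $a$ is a smooth function supported in the interior of $B$. We write
$$z=Z_p(\Phi),\qquad R=(\|z\|^2+a^2)^{1/2}.$$

### A.1. An approximate increase

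The loop used here is the Bessel-function corrugation of the Nash–Kuiper construction, as in [2].

**Lemma A.1.** *For small $\varepsilon>0$ there are smooth maps $\Phi_\varepsilon$, equal to $\Phi$ off $\operatorname{supp}a$, such that:*

(1) *$|\Phi_\varepsilon-\Phi|_1=O(\varepsilon)$, and $|\kappa_i(\Phi_\varepsilon)-\kappa_i(\Phi)|_1=O(\varepsilon)$ for $i<k$;*

(2) *$\|Z_p(\Phi_\varepsilon)\|=R+O(\varepsilon)$;*

(3) *$(\Phi_\varepsilon,p)$ is framed, with completing fields unchanged outside $B$.*

*Proof.* Put $\xi=z/\|z\|$. Since $k+1<n$ and $B$ is contractible, there is a smooth unit field $\eta$ on $B$ orthogonal to $X\Phi,\dots,X^k\Phi,\xi$.

The Bessel function
$$J_0(\alpha)=\frac1{2\pi}\int_0^{2\pi}\cos(\alpha\cos\theta)\,d\theta=1-\frac{\alpha^2}4+\cdots$$
has negative derivative between $0$ and its first positive zero $\alpha_0$. Hence $\alpha\mapsto\operatorname{sgn}(\alpha)(J_0(\alpha)^{-2}-1)^{1/2}$ is a smooth diffeomorphism from $(-\alpha_0,\alpha_0)$ onto $\mathbb R$. Let $\alpha(x)$ be the preimage of $a/\|z\|$, so that $RJ_0(\alpha)=\|z\|$. The loop
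$$\gamma(x,\theta)=R\big(\cos(\alpha\cos\theta)\,\xi+\sin(\alpha\cos\theta)\,\eta\big)$$
has constant norm $R$ and mean $z$. Thus $g=(\gamma-z)/m$ has mean zero, satisfies $Pg=g$, and vanishes where $a=0$.

Let $\mathcal I$ denote the mean-zero primitive in $\theta$, and set
$$\Phi_\varepsilon=\Phi+\varepsilon^{k+1}(\mathcal I^{k+1}g)(x,t/\varepsilon).$$
Write $\mathcal R_l$ for any term of the form $\varepsilon^lG(x,t/\varepsilon,\varepsilon)$, where $G$ is smooth up to $\varepsilon=0$, periodic in its second argument, and zero off $\operatorname{supp}a$. The gradient of such a term is $O(\varepsilon^{l-1})$. For $0\le i\le k+1$,
$$X^i\Phi_\varepsilon=X^i\Phi+\varepsilon^{k+1-i}\,\mathcal I^{k+1-i}g+\mathcal R_{k+2-i}.\tag{A.1}$$
Among $X\Phi,\dots,X^k\Phi$, only the last changes to first order in $\varepsilon$, and its first variation $\mathcal Ig$ is orthogonal to all of them. Therefore $\Delta_i(\Phi_\varepsilon)=\Delta_i(\Phi)+\mathcal R_2$ for $i\le k$, and (1) follows. Formula (A.1) also gives $Z_p(\Phi_\varepsilon)=\gamma+\mathcal R_1$, which proves (2).

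Let $Q$ be the rotation through $\alpha\cos(t/\varepsilon)$ in the plane of $\xi,\eta$, extended by the identity outside $B$. Apply $Q$ to a frame extending $(X\Phi,\dots,X^k\Phi,R\xi)$. The result is a frame extending $(X\Phi,\dots,X^k\Phi,\gamma)$, with Gram matrix independent of $\varepsilon$. It remains a frame when its first $k+1$ members are changed by $O(\varepsilon)$ on $B$. This proves (3). ∎

### A.2. An exact increase

Now let $p=0$. We remove the error in (2) by solving a control problem on each plaque.

Write $\mathbf y(\Phi)=(\Phi,X\Phi,\dots,X^k\Phi)$ and $\kappa_k(\Phi)=F(\mathbf y(\Phi),X^{k+1}\Phi)$, where $F(\mathbf y,q)=m(\mathbf y)\|P(\mathbf y)q\|$. Along $\Phi$ we have $\partial_qF=m\xi^{\mathrm T}$. The variations $u$ that preserve $\kappa_k$ to first order are thus the solutions of
$$u^{(k+1)}=-m^{-1}(\partial_{\mathbf y}F\cdot w)\,\xi+(I-\xi\xi^{\mathrm T})v,\qquad w=(u,\dot u,\dots,u^{(k)}),\tag{A.2}$$
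with an arbitrary input $v\in\mathbb R^n$.

Write (A.2) as $\dot w=Aw+Ev$. On a plaque, let $T(t)$ be the transition matrix from time $t$ to time $\ell$. For each box fix a smooth $\omega\ge0$ on $\mathbb R$ that is positive exactly on $(0,\ell)$. The plaque is *controllable for $\Phi$* if the Gramian
$$W=\int_0^\ell\omega\,TEE^{\mathrm T}T^{\mathrm T}\,dt$$
is positive definite. This is equivalent to controllability of (A.2) in the usual sense [14].

**Lemma A.2.** *Let $\mathcal K$ be a compact family of plaques from finitely many flow boxes. Suppose that each of them is controllable for $\Phi$ or meets $\{a\ne0\}$. Let $\Psi_\varepsilon$ be smooth maps with $X^i(\Psi_\varepsilon-\Phi_\varepsilon)=O(\varepsilon)$ uniformly for $i\le k+1$. Then, for small $\varepsilon$, the Gramians of $\Psi_\varepsilon$ on $\mathcal K$ have a positive lower bound independent of $\varepsilon$.*

*Proof.* By (A.1), the matrices $A$ and $EE^{\mathrm T}$ for $\Psi_\varepsilon$ differ by $O(\varepsilon)$ from their values at
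$$\big(\mathbf y(\Phi),\ X^{k+1}\Phi+g(x,\theta)\big),\qquad\theta=t/\varepsilon .$$
Let $\bar A$ and $\bar S$ be the means of these values in $\theta$. Integration by parts shows that $A-\bar A$ and $EE^{\mathrm T}-\bar S$ have integrals $O(\varepsilon)$ over all subsegments of the plaques. A further integration by parts and Gronwall's inequality show that $T$ converges uniformly to the transition matrix $\bar T$ of $\bar A$. Hence the Gramians converge, uniformly on $\mathcal K$, to
$$\bar W=\int_0^\ell\omega\,\bar T\bar S\bar T^{\mathrm T}dt .$$

If $a=0$ on a plaque, then $\bar W$ is the Gramian of $\Phi$, which is positive definite by hypothesis.

Otherwise $a\neq0$ on a subinterval. There the loop $\gamma$ does not lie in a line through the origin, so the mean $G$ of $I-\gamma\gamma^{\mathrm T}/R^2$ is positive definite. The matrix $\bar W$ is the Gramian of a system of the form
$$u^{(k+1)}=(\text{a linear function of }w)+G^{1/2}v .$$
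On the subinterval, $u^{(k+1)}$ can be assigned freely. This system is therefore controllable, and $\bar W>0$.

The conclusion follows from the continuity of $\bar W$ and the compactness of $\mathcal K$. ∎

**Lemma A.3.** *Suppose that all plaques of $B$ are controllable for $\Phi$. For small $\varepsilon$ there are smooth maps $\Psi_\varepsilon$, equal to $\Phi$ outside $B$, such that*
$$\kappa_k(\Psi_\varepsilon)^2=\kappa_k(\Phi)^2+a^2 .$$
*They satisfy (1) and (3) of Lemma A.1, and $X^i(\Psi_\varepsilon-\Phi_\varepsilon)=O(\varepsilon)$ for $i\le k+1$.*

*Proof.* In this proof $\xi,E,T,W$ refer to $\Phi_\varepsilon$. Put $d_\varepsilon=(R-\kappa_k(\Phi_\varepsilon))/\varepsilon$, which is a term of type $\mathcal R_0$. Consider the scalar equation
$$F\big(\mathbf y(\Phi_\varepsilon)+w,\ X^{k+1}\Phi_\varepsilon+\mu\xi+(I-\xi\xi^{\mathrm T})v\big)=\kappa_k(\Phi_\varepsilon)+s\,d_\varepsilon.\tag{A.3}$$
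It holds at $(w,v,s,\mu)=0$, where the derivative of its left side in $\mu$ is $m>0$. Its coefficients are smooth functions of $(x,\theta,\varepsilon)$ on a compact set, evaluated at $\theta=t/\varepsilon$. Hence it has a unique small smooth solution $\mu=\mu_\varepsilon(t,\sigma,w,v,s)$, for $(w,v,s)$ in a neighbourhood of zero independent of $\varepsilon$.

For $\lambda\in\mathbb R^{n(k+1)}$, solve on each plaque
$$u^{(k+1)}=\mu_\varepsilon\xi+(I-\xi\xi^{\mathrm T})v,\qquad v=\omega E^{\mathrm T}T^{\mathrm T}\lambda,\qquad w(0)=0,\tag{A.4}$$
and put $H_\varepsilon(\sigma,\lambda,s)=w(\ell)$.

Differentiation in $\sigma,w,\lambda,s$ never acts on $t/\varepsilon$. By Gronwall's inequality, $T$ and its $\sigma$-derivatives are therefore bounded uniformly in $\varepsilon$. For the same reason, the solution of (A.4) exists for $(\lambda,s)$ in a fixed neighbourhood of zero, and its derivatives of each order in $(\sigma,\lambda,s)$ are bounded uniformly in $\varepsilon$.

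At $\lambda=0$, $s=0$ the solution is zero, and the linearization in $(w,v)$ is (A.2). Thus
$$H_\varepsilon(\sigma,0,0)=0,\qquad \partial_\lambda H_\varepsilon(\sigma,0,0)=W .$$
By Lemma A.2, applied to $\Phi_\varepsilon$ itself, $W^{-1}$ is uniformly bounded. The implicit function theorem gives a unique small solution $\lambda_\varepsilon(\sigma,s)$ of $H_\varepsilon=0$ for $|s|<s_0$, with $s_0$ independent of $\varepsilon$. It is smooth, has uniformly bounded derivatives, and vanishes at $s=0$.

Take $s=\varepsilon$. Then $\lambda_\varepsilon$ and $\partial_\sigma\lambda_\varepsilon$ are $O(\varepsilon)$, and so are $u,\dots,u^{(k+1)}$ and their first $\sigma$-derivatives.

On plaques with $\sigma$ near $\partial D$ we have $d_\varepsilon=0$, so $\lambda_\varepsilon=0$ and $u=0$ by uniqueness. Equation (A.4) also makes sense slightly beyond $[0,\ell]$. There $v=0$ and $d_\varepsilon=0$, so the solution vanishes, because $w(0)=w(\ell)=0$. Thus $u$ extends smoothly by zero to $U$.

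Set $\Psi_\varepsilon=\Phi_\varepsilon+u$. Equation (A.3) says that $\kappa_k(\Psi_\varepsilon)=R$. The lower curvatures are smooth functions of $\mathbf y$, the map $\mathbf y(\Phi_\varepsilon)$ is bounded in $C^1$ on $B$ by (A.1), and $\mathbf y(u)$ is $O(\varepsilon)$ in $C^1$. This gives (1). The proof of (3) in Lemma A.1 allows for any further change of size $O(\varepsilon)$, so it applies here too. ∎

### A.3. Completion of the proof

We use induction on $k$. There is a map $\Phi$ such that
$$|\Phi-\mathrm{id}|_1<\delta,\qquad\kappa_i(\Phi)\in\mathcal O\quad(i<k),\tag{A.5}$$
and $(X\Phi,\dots,X^k\Phi)$ extends to an $N$-frame. For $k=1$ take the identity. For $k>1$ use the theorem for $k-1$ with $c\in\mathcal O$.

Choose a locally finite family of flow boxes $B_1,B_2,\dots$ and smooth functions $\chi_\nu$, supported in their interiors, with $\sum\chi_\nu^2=1$. We pass through this family three times, modifying $\Phi$ on one box at a time, and we always write $\Phi$ for the current map.

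In each pass, the map and its completing fields change only finitely often near any point. The result of a pass is therefore smooth and framed. By Lemma A.1(1), the $\nu$th step can be made to change $\Phi$ and its lower curvatures by less than $2^{-\nu}\delta'$ in $|\cdot|_1$, for any given positive continuous $\delta'$. We take $\delta'$ small enough that (A.5) survives all three passes.

*First pass: making $\kappa_k$ positive.* Let $e$ be the $(k+1)$st member of the frame. Using the initial map, fix $p=e-mX^{k+1}\Phi$. Then $Z_p(\Phi)=Pe$, so $(\Phi,p)$ is framed.

Apply Lemma A.1 successively with $a=\chi_\nu(1+\|p\|^2)^{1/2}$, making an error less than $2^{-\nu}$ in $\|Z_p\|^2$ at step $\nu$. At the end, $\|Z_p\|>\|p\|$. Hence
$$Z_{sp}=Z_p-(1-s)Pp\neq0\qquad(0\le s\le1).$$
By Lemma 2.4, $(\Phi,0)$ is framed.

*Second pass: making every plaque controllable.* The compact sets $K_\nu=\{\chi_\nu^2\ge2^{-\nu}\}$ cover $U$. Let $\mathcal K_\nu$ consist of the plaques, from any of the boxes, whose midpoints lie in $K_1\cup\dots\cup K_\nu$, and let $\mathcal K_0=\emptyset$. By local finiteness, $\mathcal K_\nu$ is a compact family from finitely many boxes.

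At step $\nu$, apply Lemma A.1 with $p=0$ and $a=\chi_\nu$. Each plaque of $\mathcal K_\nu$ either belongs to $\mathcal K_{\nu-1}$ or meets $\{\chi_\nu\ne0\}$. By induction on $\nu$ and Lemma A.2, we can make all plaques of $\mathcal K_\nu$ controllable after this step.

A given plaque belongs to $\mathcal K_\nu$ for all large $\nu$ and is affected by only finitely many steps. Thus every plaque is controllable at the end of the pass. Let $b$ be the $k$th curvature of the resulting map.

*Third pass: prescribing $\kappa_k$.* Given a smooth $c>b$, apply Lemma A.3 successively with $a=\chi_\nu(c^2-b^2)^{1/2}$. At step $\nu$, Lemma A.2 lets us keep controllable all plaques of the finitely many boxes meeting $B_\nu$, and the other plaques are unaffected. The process can therefore continue. The final map satisfies
$$\kappa_k(\Phi)^2=b^2+\sum_\nu\chi_\nu^2(c^2-b^2)=c^2 .$$
Since $(\Phi,0)$ is framed, $(X\Phi,\dots,X^{k+1}\Phi)$ extends to an $N$-frame. This proves Theorem 3.1. ∎

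## Appendix B. Homogeneous Polynomial Systems

We prove (1)$\Rightarrow$(5) of Theorem 1.1. Let $1\le k<\rho(n)$ and $k\le n-2$. On $U=\mathbb R^n\setminus\{0\}$ take $f(x)=-x+M_1x$. Then $X\|x\|=-\|x\|$, and $X$ induces a nowhere zero vector field on $\mathbb{RP}^{n-1}$.

We run Appendix A among maps satisfying $\Phi(\lambda x)=\lambda\Phi(x)$ for all real $\lambda\ne0$. Since $X$ commutes with dilations, such maps satisfy
$$\kappa_i(\Phi)(\lambda x)=|\lambda|^{-1}\kappa_i(\Phi)(x),\qquad Z_p(\Phi)(\lambda x)=\lambda^{-1}Z_p(\Phi)(x),$$
provided that $p(\lambda x)=\lambda^{-1}p(x)$. System (A.2) is unchanged by dilations. The following choices preserve the symmetry.

* Cover $\mathbb{RP}^{n-1}$ by the interiors of finitely many flow boxes, and take the $\chi_\nu$ to be functions on $\mathbb{RP}^{n-1}$. Lift each box to a hypersurface $B$, by flowing a transverse $(n-2)$-disc of the unit sphere along $f$. Lemmas A.1–A.3 do not depend on the dimension of the parameter $\sigma$, so they apply on $B$. Extend each perturbation to the double cone over $B$ by $u(\lambda x)=\lambda u(x)$.
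* Start with the completing fields $M_if/\|x\|^2$. The rotations in Lemmas 2.4 and A.1 are invariant under dilations, so the completing fields keep the scaling required of $p$.
* In the first pass use $a=\chi_\nu(\|x\|^{-2}+\|p\|^2)^{1/2}$, and in the second use $a=\chi_\nu/\|x\|$. Measure all errors on the unit sphere.
* Let $\mathcal O$ consist of the positive functions with $c(\lambda x)=|\lambda|^{-1}c(x)$ and $Xc>0$. This condition is $C^1$-open on the sphere. In each third pass use $c=C/\|x\|\in\mathcal O$, which exceeds $b$ for a large constant $C$.

We obtain a map $\Phi$ with $\|D\Phi-I\|\le1/2$ and with $\kappa_i(\Phi)>0$ and $X\kappa_i(\Phi)>0$ for $i\le k$. It is a homeomorphism of $\mathbb R^n$ and a diffeomorphism off the origin. The transformed field $\tilde f$ satisfies $\tilde f(\lambda v)=\lambda\tilde f(v)$, and its first $k$ curvatures are positive and have positive derivatives along trajectories.

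These strict inequalities involve at most $k+1$ derivatives of $\tilde f$ and are invariant under dilations. They therefore hold for every field, homogeneous of degree one, that is sufficiently $C^{k+1}$-close to $\tilde f$ on the unit sphere.

Approximate $\tilde f$ on the sphere in $C^{k+1}$ by a polynomial map. Since $\tilde f$ is odd, we may discard the even part. Multiplying the homogeneous components by even powers of $\|v\|$ gives a homogeneous polynomial field $q$, of some odd degree $d$, with the same values on the sphere.

The inequalities hold for $q/\|v\|^{d-1}$, and hence for $q$, which has the same oriented trajectories. The radii $1/\kappa_1,\dots,1/\kappa_k$ of $q$ are positive, homogeneous of degree one, and have negative derivatives along trajectories. They are therefore strict Lyapunov functions. ∎

## References

[1] J. F. Adams, Vector fields on spheres, *Ann. of Math.* 75 (1962), 603–632.

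[2] S. Conti, C. De Lellis, L. Székelyhidi Jr., $h$-principle and rigidity for $C^{1,\alpha}$ isometric embeddings, in *Nonlinear Partial Differential Equations*, Abel Symp. 7, Springer, 2012, 83–116. The corrugation is also recalled in [8, Proposition 2.4].

[3] M. Ghomi, $h$-Principles for curves and knots of constant curvature, *Geom. Dedicata* 127 (2007), 19–35.

[4] M. Ghomi, M. Raffaelli, Deformations of curves with constant curvature, arXiv:2407.01729.

[5] M. Ghomi, M. Raffaelli, $h$-Principles for curves and knots of constant torsion, arXiv:2410.06027.

[6] M. Ghomi, M. Raffaelli, $h$-Principles for smooth curves and knots with prescribed curvature, arXiv:2510.05275.

[7] H. Gluck, Higher curvatures of curves in Euclidean space, *Amer. Math. Monthly* 73 (1966), 699–704.

[8] C. De Lellis, D. Inauen, L. Székelyhidi Jr., A Nash–Kuiper theorem for $C^{1,1/5-\delta}$ immersions of surfaces in 3 dimensions, arXiv:1510.01934.

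[9] M. Gromov, *Partial Differential Relations*, Springer, 1986.

[10] L. Grüne, E. D. Sontag, F. R. Wirth, Asymptotic stability equals exponential stability, and ISS equals finite energy gain—if you twist your eyes, *Systems Control Lett.* 38 (1999), 127–134.

[11] M. A. Krasnosel'skiĭ, P. P. Zabreĭko, *Geometrical Methods of Nonlinear Analysis*, Springer, 1984.

[12] J. Kurzweil, On the inversion of Lyapunov's second theorem on stability of motion, *Amer. Math. Soc. Transl.* (2) 24 (1963), 19–77.

[13] N. C. Saldanha, B. Shapiro, Spaces of locally convex curves in $S^n$ and combinatorics of the group $B^+_{n+1}$, *J. Singul.* 4 (2012), 1–22.

[14] E. D. Sontag, *Mathematical Control Theory*, 2nd ed., Springer, 1998.

[15] Y. Wang, H. Sun, Y. Song, Y. Cao, S. Zhang, Description of stability for two and three-dimensional linear time-invariant systems based on curvature and torsion, arXiv:1808.00290.

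[16] Y. Wang, H. Sun, S. Huang, Y. Song, Description of stability for linear time-invariant systems based on the first curvature, arXiv:1812.07384.

[17] Y. Wang, H. Sun, Y. Cao, S. Zhang, Torsion discriminance for stability of linear time-invariant systems, arXiv:2001.00938.

[18] M. Wasem, $h$-Principle for curves with prescribed curvature, arXiv:1510.01954.
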